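\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Symmetric control of large 1D networks of double integrator agents: the best stability margin over heterogeneous masses and bounded gains is $N^{-1/3+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a line of $N$ double integrator agents that follow a reference using static feedback of relative position and velocity with their nearest neighbors. The control is link-symmetric: the two agents on a link apply the same gains to it, so the closed loop is a passive chain of masses, springs and dampers. With identical agents the stability margin is of order $1/N^2$. We determine how large heterogeneity can make it when the gains are bounded above but may be arbitrarily small, and the masses may be chosen within any fixed positive tolerance of a nominal value. The optimal margin is $N^{-1/3+o(1)}$. Heterogeneity alone therefore outperforms the $1/N$ margin of homogeneous velocity asymmetry, and it does so with polynomial sensitivity to disturbances. The upper bound, $CN^{-1/3}\sqrt{\log N}$, holds for every network in the class. The lower bound is an existence result for precisely tuned masses and gains. When the masses are prescribed, we give explicit gains with a margin of order $N^{-2/3}$. All results are proved for the state-space model.
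\end{abstract}

\section{Introduction}\label{sec:intro}
A platoon of vehicles that keep fixed gaps by watching their two neighbors becomes harder to control as it grows. One standard measure of the difficulty is the stability margin, the distance from the closed-loop poles to the imaginary axis. If $N$ identical double integrator agents treat their front and back neighbors alike, the margin is of order $1/N^2$. Within this architecture a designer can break either the front-back symmetry or the homogeneity.

Hao and Barooah~\cite{HB} compared the two options in a PDE approximation, building on~\cite{BMH}. They found that a small asymmetry in the velocity gains gives a margin of order $1/N$, whereas symmetric control keeps the order $1/N^2$ when masses and gains vary in a narrow band around nominal values. Much subsequent work has accordingly concentrated on asymmetry. Equal asymmetry in position and velocity gives a margin independent of $N$~\cite{HB,HB12}, but disturbances are then amplified exponentially~\cite{TVS,HMHS}. Herman, Knorn and Ahl\'en~\cite{HKA} proved that asymmetry in the velocity alone avoids this, and recommended it as the standard design. Other remedies change the architecture, by adding a dynamic wave absorber~\cite{MHHS} or information from more distant agents~\cite{HT}.

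The work closest to ours in spirit is that of Pates~\cite{Pates}, who treats heterogeneity as a design tool. He shows by a factorization that deleting the position gain on the last link of a symmetric platoon makes the entries of its sensitivity matrix independent of its length. That design leaves a closed-loop pole at the origin. In vibration theory, a single damper can produce any stable spectrum when the coefficients are unrestricted~\cite{Ves,BP}, and spectral gaps have been computed for particular families of boundary-damped chains~\cite{BM}. These results do not say how large the margin of a long chain can be when its coefficients are bounded.

In this paper we answer that question at the level of the exponent. We require the two agents on each link to use the same gains. We keep the upper bound on the gains, drop the lower bound, and let the masses be chosen within an arbitrarily small fixed tolerance. The largest possible margin is then $N^{-1/3+o(1)}$. Thus the insensitivity to heterogeneity found in~\cite{HB} does not survive once some gains are allowed to be weak. A passive network can have a much larger margin than homogeneous velocity asymmetry provides, with disturbance amplification that is only polynomial in $N$.

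The upper bound sets two facts against each other. A large margin forces the last agent to amplify slow motions of the reference, and passivity limits this amplification. For the lower bound we start from a lumped model with about $N^{2/3}$ heavy bodies, whose spectrum we assign through Bernstein--Szeg\H{o} polynomials~\cite{Szego}. The use of these polynomials to prescribe the Jost function of a Jacobi matrix is known; see~\cite{DaS}. The main work is to replace each heavy body by many agents of nearly unit mass without losing the assigned spectrum, and to damp all the new modes. Two classical tools enter that step: the constant-resistance ladder of circuit theory and a recursion modeled on Schur's algorithm.

Section~\ref{sec:results} states the problem and the results, and Section~\ref{sec:model} describes the lumped model. The designs are in Section~\ref{sec:hetero} and the upper bound is in Section~\ref{sec:symm}. Section~\ref{sec:summary} is a summary. Three lemmas are proved in the Appendix.

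\section{Problem statement and main results}\label{sec:results}
\subsection{Problem statement}
Agents $1,\dots,N$, with masses $m_i$, follow a reference agent $0$ that moves at constant velocity. Let $\tilde p_i$ be the deviation of agent $i$ from its desired trajectory, so that $\tilde p_0=0$. The closed loop is that of~\cite{HB}:
\begin{align}\label{eq:loop}
m_i\ddot{\tilde p}_i=-k_i^f(\tilde p_i-\tilde p_{i-1})-k_i^b(\tilde p_i-\tilde p_{i+1})
-b_i^f(\dot{\tilde p}_i-\dot{\tilde p}_{i-1})-b_i^b(\dot{\tilde p}_i-\dot{\tilde p}_{i+1}),
\end{align}
where the back terms are absent for $i=N$. Link $i$ joins agents $i-1$ and $i$.

\begin{definition}
The control is \emph{link-symmetric} if $k_{i-1}^b=k_i^f$ and $b_{i-1}^b=b_i^f$ for $2\le i\le N$. We then write $k_i=k_i^f$ and $b_i=b_i^f$. For $\delta\in[0,1)$, a link-symmetric network is \emph{$\delta$-admissible} if
\[
|m_i-1|\le\delta,\qquad 0<k_i\le1,\qquad 0<b_i\le 1\qquad(1\le i\le N).
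\]
\end{definition}

The poles of such a network are the zeros of $\det\bP(s)$, where $\bP(s)=s^2\bM+s\bB+\bK$. Here $\bM=\diag(m_i)$, and $\bK$, $\bB$ are the positive definite matrices of the forms $\sum k_i(y_i-y_{i-1})^2$, $\sum b_i(y_i-y_{i-1})^2$ with $y_0=0$. All poles lie in the open left half plane.

\begin{definition}
The \emph{stability margin} is $S=\min(-\re s)$, the minimum being over the poles. The supremum of $S$ over all $\delta$-admissible networks of $N$ agents is denoted by $S_N^*(\delta)$.
\end{definition}

The normalizations only affect constants. Multiplying all masses and gains by one factor leaves the poles unchanged, and replacing $(k_i,b_i)$ by $(k_i/t^2,b_i/t)$ divides them by $t$.

\subsection{Main results}
\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For $\delta\in[0,1)$ there is a constant $C_\delta$ such that every $\delta$-admissible network with $N\ge2$ agents has
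\[
S\le C_\delta\,N^{-1/3}\sqrt{\log N}.
\]
\item[(ii)] For $\delta\in(0,1)$, $\eta>0$ and all sufficiently large $N$, there is a $\delta$-admissible network of $N$ agents with
\[
S\ge N^{-1/3-\eta}.
\]
\end{enumerate}
Hence $S_N^*(\delta)=N^{-1/3+o(1)}$ for every fixed $\delta\in(0,1)$.
\end{theorem}

In part (ii) the masses are chosen together with the gains, and they tend to $1$ uniformly as $N\to\infty$. If the masses are given, a simple recursion still improves on $1/N$.

\begin{theorem}\label{thm:explicit}
Let $\delta\in[0,1)$. For any masses with $|m_i-1|\le\delta$, the explicit gains~\eqref{eq:explicit} give a $\delta$-admissible network whose poles are all real and whose margin is at least $c_\delta N^{-2/3}$, where $c_\delta>0$.
\end{theorem}

In~\cite{HB}, symmetry means that each agent has equal front and back gains. That notion is dual to ours, and it is the case $\vartheta=0$ of the next result. The parameter $\vartheta$ bounds the asymmetry accumulated along the whole network.

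\begin{corollary}\label{cor:agent}
Fix $\delta\in[0,1)$ and $\vartheta\ge0$, and prescribe masses with $|m_i-1|\le\delta$. Consider all gains in $(0,1]$ in~\eqref{eq:loop} such that
\[
\frac{k_i^b}{k_i^f}=\frac{b_i^b}{b_i^f}=:r_i,\qquad \Big|\sum_{l\le i}\log r_l\Big|\le\vartheta\qquad(1\le i<N).
\]
If $\vartheta>0$, the supremum of the margin is $N^{-1/3+o(1)}$. If $\vartheta=0$, it lies between $cN^{-2/3}$ and $CN^{-1/3}\sqrt{\log N}$, where $c,C>0$ depend only on $\delta$.
\end{corollary}

As in~\cite{HB}, let $G_{we}=\bP^{-1}$ be the transfer matrix from disturbance forces on all agents to all position errors.

\begin{proposition}\label{prop:sens}
Every $\delta$-admissible network satisfies $\|G_{we}\|_\infty\le16N^2/((1-\delta)S^2)$.
\end{proposition}

For the networks of Theorem~\ref{thm:main}(ii) this is $O(N^{8/3+2\eta})$, compared with order $N^3$ for homogeneous symmetric control~\cite{HB13}. These networks have poles of high multiplicity, and we do not claim that their margin survives errors in the parameters. Their stability does, as long as the links remain symmetric with positive gains. The margin is an asymptotic decay rate, and the theorems make no claim about settling time.

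\section{Lumped model of the closed-loop dynamics}\label{sec:model}
For a solution $\tilde p_i=y_ie^{st}$, link $i$ has \emph{stiffness} $f_i(s)=k_i+b_is$ and carries the force $F_i=f_i(y_{i-1}-y_i)$. The dynamics read $m_is^2y_i=F_i-F_{i+1}$, with $F_{N+1}=0$. Moving from the tail toward the reference, the pair $(y,F)$ changes by
\begin{align}\label{eq:rules}
F\mapsto F+ms^2y\quad\text{across an agent},\qquad y\mapsto y+F/f\quad\text{across a link}.
\end{align}

Suppose for the moment that masses are unrestricted. Take $n$ bodies of masses $\mu_1,\dots,\mu_n$, numbered from the tail. Join bodies $j$ and $j+1$ with stiffness $\kappa_j(1+s)$, and join body $n$ to the reference with stiffness $\mu_n\big((2-x)s+1-x\big)$. Put $w=1+s$ and
\[
\lambda=\lambda(w)=w-2+1/w .
\]
After division by $1+s$, the equations for $(\sqrt{\mu_j}\,y_j)$ have the matrix
\begin{align}\label{eq:H}
H(w)=\diag(\lambda,\dots,\lambda,\,w-x)+\mu^{-1/2}\Delta_\kappa\,\mu^{-1/2},
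\end{align}
where $\mu=\diag(\mu_j)$ and $\Delta_\kappa$ is the matrix of the form $\sum_{j<n}\kappa_j(y_{j+1}-y_j)^2$.

We aim at the characteristic polynomial
\[
\chi_0(w)=w^{n-1}(w-\tfrac12)^n ,
\]
and we also need its small perturbations. Let $\mathcal V$ be the space of functions $q/\chi_0$ with $q$ a real polynomial of degree at most $2n-2$. Let $\mathcal B=\{\psi\in\mathcal V:\max_{|w|=1}|\psi|\le n^{-3}\}$.

\begin{lemma}\label{lem:lumped}
For large $n$ and each $\psi\in\mathcal B$ there are $\mu_j>0$, $\kappa_j>0$ and a real $x=x_\psi$, continuous in $\psi$, such that the matrix $H=H_\psi$ in~\eqref{eq:H} has the following properties, uniformly in $\psi$ and $j$.
\begin{enumerate}
\item[(a)] $w^{n-1}\det H_\psi=(1+\psi)\chi_0$.
\item[(b)] $c\le\mu_j\le C\sqrt n$, $\ \sum_j\mu_j\ge cn^{3/2}$, and $\kappa_j\le4\min(\mu_j,\mu_{j+1})$.
\item[(c)] $\mu_j(\psi)=(1+o(1))\mu_j(0)$ and $1-x_\psi=(1+o(1))/(2n)$.
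\item[(d)] $\|H_\psi(w)^{-1}\|\le Cn^2$ for $|w|\ge1$.
\end{enumerate}
Moreover, every $\psi\in\mathcal V$ satisfies
\begin{align}\label{eq:nik}
\sup_{|w|\ge1}|\psi(w)|\le C\sqrt n\,\|\psi\|_{L^2(|w|=1)} .
\end{align}
\end{lemma}

The proof is in the Appendix. Property (b) explains the exponent. If each body is built from unit masses, there are $N\approx n^{3/2}$ agents, and the largest body contains about $\sqrt n\approx N^{1/3}$ of them. With bounded gains a signal needs time $N^{1/3}$ to cross that body. This is the time unit in which the lumped model has a margin of order one.

\section{Role of heterogeneity on stability margin}\label{sec:hetero}
\subsection{An explicit design for prescribed masses}
The following design is a graded relative of the factorization in~\cite{Pates}, with the matched link moved to the front.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
In this proof only, number the agents from the tail, and let link $j$ be the one ahead of agent $j$. Start from $b_0=0$ and $t_0=a>0$, and define
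\begin{align}\label{eq:explicit}
\begin{gathered}
x_j=t_{j-1}+\frac{b_{j-1}}{m_j},\qquad b_j=b_{j-1}+2m_jt_{j-1},\qquad t_j=\frac{m_jt_{j-1}x_j}{b_j},\\
k_j=b_jx_{j+1}\quad(j<N),\qquad k_N=b_Nt_N .
\end{gathered}
\end{align}
Then $m_js^2+b_j(s+t_j)=m_j(s+t_{j-1})(s+x_j)$. Apply Gaussian elimination to $\bP(s)$ from the front. Suppose that everything ahead of agent $j$ has stiffness $b_j(s+t_j)$, as it does for $j=N$. The pivot at agent $j$ is
\[
m_j(s+t_{j-1})(s+x_j)+b_{j-1}(s+x_j)=m_j(s+x_j)^2 .
\]
The stiffness passed to agent $j-1$ is $b_{j-1}(s+x_j)-b_{j-1}^2/m_j=b_{j-1}(s+t_{j-1})$. Hence $\det\bP=\prod_jm_j(s+x_j)^2$. Since $x_1=a$ and $x_j\ge b_1/m_j$ for $j\ge2$, we have $S\ge ca$.

It remains to bound the gains. For $j\ge1$ put $u_j=m_{j+1}t_j/b_j$. Then
\[
b_{j+1}=(1+2u_j)b_j,\qquad t_{j+1}=\frac{1+u_j}{1+2u_j}\,t_j,\qquad b_{j+1}t_{j+1}^2\le(1+u_j^2)\,b_jt_j^2 .
\]
As $t_j$ decreases, $b_j\ge2(1-\delta)jt_j$. Thus $u_j\le C/j$ and $b_jt_j^2\le Ca^3$. It follows that $t_j\le Caj^{-1/3}$ and $b_j,x_j\le Caj^{2/3}$. A small multiple $a$ of $N^{-2/3}$ makes all gains at most $1$.
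\end{proof}

\subsection{Building the bodies from agents}
We turn to Theorem~\ref{thm:main}(ii). Fix an integer $L\ge8$ and put
\begin{align}\label{eq:param}
n=\lfloor(N/\log N)^{2/3}\rfloor,\qquad \eps=n^{-7/L},\qquad \beta=\eps^{-2}N^{1/3}\log N .
\end{align}
We build a network with $b_i\le2\beta$, $k_i\le2\beta^2$ and margin at least $c\eps^2$, and rescale time at the end. In this construction $N$ is large, constants depend only on $L$, and all estimates are uniform. An error term that depends on $s$ or $w$ in a disc denotes a function that is holomorphic there and real on the real axis. To \emph{scale} a part of the network is to multiply all its masses and gains by one positive factor.

A \emph{bar} is a group of $\ell\le\eps^2\beta$ consecutive agents of equal mass in $[\frac12,2]$, whose $r$-th internal link has
\begin{align}\label{eq:bar}
b=\beta,\qquad k=\beta^2/2^{v(r)}\qquad(1\le r<\ell).
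\end{align}
Here $2^{v(r)}$ is the largest power of two dividing $r$. These links satisfy
\begin{align}\label{eq:barest}
b/k\le\eps^2,\qquad \sum 1/k\le\ell\log_2(2\ell)/\beta^2 .
\end{align}
So a bar is nearly rigid at low frequencies. The pattern~\eqref{eq:bar} serves to damp the high frequencies. Different bars will always be disjoint, and a link that is not inside a bar is called a \emph{joint}.

\begin{lemma}\label{lem:fast}
Consider a link-symmetric network of $N$ agents with masses in $[\frac12,2]$. Suppose that its bars are scaled by factors in $[\frac12,2]$, and that its joints satisfy $0<b\le2\beta$ and $0<k\le Cb/\eps$. Then every pole with $|s|\ge2$ has $\re s\le-c\eps^2$.
\end{lemma}

A bar does not imitate a rigid body accurately enough to preserve the spectrum of the lumped model. The next lemma provides groups of agents, of all the sizes we need, that obey the lumped equations up to $O(\eps^L)$ after one common change of the frequency variable. Call a size $\ell$ \emph{allowed} if $\sqrt{\log N}\le\ell\le\eps^2\beta$.

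\begin{lemma}\label{lem:cell}
There are real numbers $\gamma=1+O(\eps)$ and $\alpha=O(\eps)$, and a function $w(s)=1+s+O(\eps)$ on $|s|\le8$ with $w(0)=1$, with the following property. For each allowed even $\ell$ there is a chain of $\ell$ agents, called a \emph{cell}, such that:
\begin{enumerate}
\item[(a)] its masses are $1+o(1)$ and their sum is $\ell$;
\item[(b)] its joints satisfy $0<b\le\beta$ and $\frac12\le k/b\le C/\eps$;
\item[(c)] in the variables $y$ and $\varphi=F/(\gamma(1+s))$, for $|s|\le8$, its transfer matrix is the product of a series element, a shunt element and the same series element, given by
\[
y\mapsto y+\frac{\alpha+O(\eps^L)}{\ell}\,\varphi\quad\text{(series)},\qquad
\varphi\mapsto\varphi+\ell\,\lambda(w(s))\big(1+O(\eps^L)\big)\,y\quad\text{(shunt)}.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix. Scaling a cell to total mass $M$ replaces $\ell$ by $M$ in (c). By Cauchy's estimate, $w(s)$ is univalent on $|s|\le7$, and the image contains the disc $|w|\le4$. From now on $w$ means $w(s)$, and we use it as the coordinate on that disc. We join cells by \emph{connectors}: joints of stiffness $\gamma(1+s)/c_*$ with $c_*>0$, which act as $y\mapsto y+c_*\varphi$.

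\subsection{The front of the network}
The last diagonal entry $w-x$ in~\eqref{eq:H} must be reproduced with the same accuracy. Put $J=\lceil L\log_2(1/\eps)\rceil=O(\log n)$.

\begin{lemma}\label{lem:front}
Prescribe allowed sizes for one bar and for $J$ cells, the latter even. For $|\varrho|\le\sqrt\eps$ there is a chain, continuous in $\varrho$, that consists of the following parts, listed backwards from the reference: a link with $k_1=\varrho$ and $b_1=1+o(1)$, the bar, and the $J$ cells, each preceded by a connector with $c_*=1+o(1)$. The bar and each cell are scaled to total mass $1+o(1)$. Immediately behind the last shunt element, every solution with $|s|\le2$ and $\re s>-\frac14$ satisfies $\varphi=-g(w)y$, where on $|w|\le4$
\begin{align}\label{eq:front}
g(w)=G\,\big(w-x(\varrho)+O(\eps^L)\big),\qquad G=1+o(1),\qquad x(\varrho)=1-\varrho+O(J\eps).
\end{align}
The numbers $G$, $x(\varrho)$ and the function $g$ are continuous in $\varrho$.
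\end{lemma}

We allow $k_1\le0$ for now. The value finally selected will be positive.

\begin{proof}
Scale the bar to mass $1$. By~\eqref{eq:rules} and~\eqref{eq:barest}, at its rear end $F=-Z(s)y$, with $Z=s^2+b_1s+k_1+O(\eps)$ on $|s|\le8$. The condition $Z(-1)=0$ is linear in $b_1$ and gives $b_1=1+\varrho+O(\eps)$. Then $\varphi=-g_0y$, where $g_0=Z/(\gamma(1+s))=w-1+\varrho+O(\eps)$ is holomorphic on $|w|\le4$.

We add the cells one at a time. After $i$ cells we will have $\varphi=-g_iy$ behind the last shunt, with $g_i$ holomorphic. Write
\[
g_i=G_i\,(w-x_i+q_i),\qquad q_i(0)=q_i'(0)=0,
\]
and let $\|\cdot\|$ be the maximum over $|w|\le4$. Initially $G_0=1+O(\eps)$, $x_0=1-\varrho+O(\eps)$ and $\|q_0\|=O(\eps)$.

Attach a connector and a cell of mass $M\in[\frac12,2]$. Let $c(w)$ be the sum of $c_*$ and the coefficients of the adjacent series elements. Then
\[
g_{i+1}=\frac{g_i}{1+c(w)g_i}+M\lambda\,\big(1+O(\eps^L)\big).
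\]
Choose $c_*$ so that $c(0)=1/(G_ix_i)$. This gives $1+c\,g_i=(w+q_i+O(\eps^L)w)/x_i$, which vanishes only at $w=0$, and
\[
\frac{g_i}{1+c\,g_i}=G_ix_i^2\Big(\frac1{x_i}-\frac1w+\frac{q_i}{w(w+q_i)}+\frac{O(\eps^L)}{w}\Big).
\]
Choose $M$ so that the two poles of $g_{i+1}$ at $w=0$ cancel. The residue of the first term is $1/(c'(0)-G_i^{-1}x_i^{-2})$, and $c'(0)$ is affine in $1/M$ with coefficients $O(\eps^L)$. So this condition is linear in $M$, with solution $M=G_ix_i^2(1+O(\eps^L))$. We obtain the holomorphic function
\[
g_{i+1}=G_ix_i^2\Big(w-2+\frac1{x_i}+\frac{q_i}{w(w+q_i)}+O(\eps^L)\Big).
\]
The fraction containing $q_i$ has norm at most $\|q_i\|/15$. Removing its first two Taylor terms at most triples the norm. Therefore, as long as $|1-x_i|\le2\sqrt\eps$ and $G_i=1+o(1)$,
\[
\|q_{i+1}\|\le\tfrac12\|q_i\|+C\eps^L,\qquad x_{i+1}=x_i+O(\eps),\qquad G_{i+1}=G_i\big(1+O(\sqrt\eps)\big).
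\]
Since $J\sqrt\eps\to0$, these conditions persist for $J$ steps, and $\|q_J\|=O(\eps^L)$. Every choice was continuous in $\varrho$.
\end{proof}

\subsection{Attaining the exponent $1/3$}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: assembly.} From the tail, the network consists of $n-1$ cells followed by the $J+1$ pieces of Lemma~\ref{lem:front}. The rearmost cell of that lemma serves as cell $n$. Give cell $j<n$ the nominal mass $\Theta\mu_j(0)$, and give each of the other $J+1$ pieces the nominal mass $\Theta\mu_n(0)$. Choose $\Theta$ so that these masses add up to $N$. By Lemma~\ref{lem:lumped}(b), $\Theta$ is of order $Nn^{-3/2}$, and the nominal masses lie between $c\log N$ and $CN^{1/3}(\log N)^{2/3}$.

Round their partial sums to even integers, and let the front bar take the remaining agents. This fixes allowed sizes that are within $2$ of the nominal masses, are even for the cells, and add up to exactly $N$.

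Now let $\psi\in\mathcal B$ and $|\varrho|\le\sqrt\eps$, and take $\mu_j,\kappa_j$ from Lemma~\ref{lem:lumped}. Scale cell $j<n$ to mass $M_j=\Theta\mu_j$. Scale the chain of Lemma~\ref{lem:front} by $\Theta\mu_n/G$, and let $M_n=(1+o(1))\Theta\mu_n$ be the resulting mass of cell $n$. Every agent now has mass $1+o(1)$. For $j<n$, join cells $j$ and $j+1$ by the connector with
\[
c_*=\frac1{\Theta\kappa_j}-\frac{\alpha}{M_j}-\frac{\alpha}{M_{j+1}}=\frac{1+O(\eps)}{\Theta\kappa_j}>0 ,
\]
where we used $\kappa_j\le4\min(\mu_j,\mu_{j+1})$. Its gains are $O(\eps^2\beta)$. The total series coefficient between the two shunts is $(1+O(\eps^L))/(\Theta\kappa_j)$.

Let $y_j$ now denote the value of $y$ at the $j$-th shunt. The equations for $(\sqrt{\mu_j}\,y_j)_{j\le n}$ have the form~\eqref{eq:H}, with each $\lambda$ and each $\kappa_j$ multiplied by a factor $1+O(\eps^L)$, and with $w-x(\varrho)+O(\eps^L)$ in place of $w-x$. Let $\tilde H$ be this matrix with the number $x(\varrho)$ replaced by $x_\psi$. It describes the network whenever $x(\varrho)=x_\psi$. The function
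\[
X(w)=w^{n-1}\det\tilde H(w)
\]
is holomorphic on $|w|\le4$, real on the real axis, and continuous in $(\psi,\varrho)$.

\emph{Step 2: exact placement of the slow poles.} On the annulus $1\le|w|\le4$ we have $\|\tilde H-H_\psi\|\le C\eps^L=Cn^{-7}$. By Lemma~\ref{lem:lumped}(d), $|\det(H_\psi^{-1}\tilde H)-1|\le Cn^{-4}$ there. By Lemma~\ref{lem:lumped}(a), the function
\[
\Psi=X/\chi_0-1-\psi
\]
therefore satisfies $|\Psi|\le Cn^{-4}$ on the annulus. Let $\Psi_-\in\mathcal V$ be the sum of its principal parts at $0$ and $\frac12$. On the unit circle, $\Psi_-$ is the part of the Fourier series of $\Psi$ with negative indices, so its $L^2$ norm is at most $Cn^{-4}$. By~\eqref{eq:nik}, $|\Psi_-|\le Cn^{-7/2}\le n^{-3}$ for $|w|\ge1$.

Also $\varrho+x(\varrho)-x_\psi=O(J\eps+1/n)=o(\sqrt\eps)$. Hence
\[
(\psi,\varrho)\mapsto\big(-\Psi_-,\ \varrho+x(\varrho)-x_\psi\big)
\]
maps the compact convex set $\mathcal B\times[-\sqrt\eps,\sqrt\eps]$ continuously into itself. Brouwer's theorem gives a fixed point, and we take the corresponding network.

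For it, $x(\varrho)=x_\psi$ and $X/\chi_0=1+\Psi-\Psi_-$. The function $\Psi-\Psi_-$ is holomorphic on $|w|\le4$ and smaller than $\frac12$ on the boundary. By the maximum principle, the only zeros of $X$ in this disc are $0$ and $\frac12$.

\emph{Step 3: the first gain is positive.} At $s=0$ we have $w=1$, and all shunt elements are trivial. By~\eqref{eq:front} and Lemma~\ref{lem:lumped}(c), $g(1)=(1+o(1))/(2n)$. In particular $\varrho\ne0$. Adding the static compliances in Lemma~\ref{lem:front} gives $1/g(1)=\gamma/\varrho+O(J)$. Since $J=o(n)$, it follows that $\varrho>0$. The network now meets all the hypotheses of Lemma~\ref{lem:fast}.

\emph{Step 4: the margin.} Suppose $s$ is a pole with $|s|\le2$ and $\re s>-\frac14$. Every link except the first has $k/b\ge\frac12$, so its stiffness does not vanish at $s$. By~\eqref{eq:rules}, the eigenvector is then nonzero at the last agent. This value equals $y_1$, because no force acts behind the tail. Thus $\tilde H(w(s))$ has a nonzero null vector, and $X(w(s))=0$. But $|w(s)|\le4$ and $\re w(s)>\frac23$, which contradicts Step 2.

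Together with Lemma~\ref{lem:fast}, this shows that the margin is at least $c\eps^2$. All gains satisfy $b_i\le2\beta$ and $k_i\le2\beta^2$. Rescaling time by $2\beta$ gives, for large $N$, a $\delta$-admissible network with
\[
S\ge\frac{c\eps^2}{2\beta}\ge\frac{c'\,N^{-1/3-20/L}}{\log N}.
\]
Taking $L>20/\eta$ completes the proof.
\end{proof}

\subsection{Sensitivity to external disturbances}
The triangularization argument below is of the kind used by Davies and Simon~\cite{DS}.

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
In the coordinates $(\bK^{1/2}\tilde p,\ \bM^{1/2}\dot{\tilde p})$, the state matrix $\mathbf A$ satisfies $\mathbf A+\mathbf A^T\le0$. For real $\omega$, the matrix $\mathbf R=(\ii\omega-\mathbf A)^{-1}$ therefore satisfies $\mathbf R+\mathbf R^*\ge0$, and its eigenvalues have modulus at most $1/S$. In a unitary triangular form of $\mathbf R$, the $2\times2$ principal minors of $\mathbf R+\mathbf R^*$ show that every entry has modulus at most $2/S$. So $\|\mathbf R\|\le4N/S$.

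Since $\mathbf A(u,0)=(0,-\bM^{-1/2}\bK^{1/2}u)$, the case $\omega=0$ gives $\|\bK^{-1/2}\bM^{1/2}\|\le4N/S$. Finally, $G_{we}(\ii\omega)=\bK^{-1/2}\mathbf R_{12}\bM^{-1/2}$, where $\mathbf R_{12}$ is the upper right block of $\mathbf R$. The bound follows.
\end{proof}

\section{Role of symmetry on stability margin}\label{sec:symm}
We now show that passivity prevents any better exponent. Constants in the next proof depend only on $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put
\[
W_i=\sum_{l\ge i}m_l,\qquad Q^2=\sum_i\frac{W_i}{k_i},\qquad \Lambda=\sum_i\frac{m_i}{W_i},\qquad \tau=Q\sqrt\Lambda,\qquad V=\frac{256\,\tau}{S}.
\]
Then $Q\ge cN$ and $1\le\Lambda\le C\log N$. Also $S\le C$, because $2NS\le\operatorname{tr}\bM^{-1}\bB$. It suffices to prove
\begin{align}\label{eq:goal}
V\ge cQ^{4/3},
\end{align}
since this gives $S\le C\sqrt\Lambda\,Q^{-1/3}$. We may therefore assume $V\le Q^2/2$, which implies $\tau S\ge512$.

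Let $T(s)$ be the transfer function from the position of the reference to that of agent $N$. Start~\eqref{eq:rules} from $(y,F)=(1,0)$, and write $\Pi=F/s^2$. The rules become $\Pi\mapsto\Pi+m_iy$ and $y\mapsto y+(s^2/f_i)\Pi$. The final value of $y$ is
\[
D(s)=\frac1{T(s)}=\frac{\det\bP(s)}{\prod_if_i(s)}=1+Q^2s^2+O(s^3).
\]
It is a polynomial in the quantities $s^2/f_i$, with nonnegative coefficients and of degree at most one in each.

\emph{Step 1: the undamped frequencies.} Let $\omega_j^2$ be the eigenvalues of $\bM^{-1}\bK$. Run the recursion with $\bB=0$ and $s=x>0$, and follow the quantity $y+x\Pi/(aW)$, where $W$ is the mass passed so far and $a=\sqrt\Lambda/Q$. It starts at $1$. It grows by a factor of at most $1+xm_i/(aW_i)$ across agent $i$, and at most $1+xaW_i/k_i$ across link $i$. Hence
\begin{align}\label{eq:count}
\prod_j(1+x^2/\omega_j^2)\le e^{2\tau x},\qquad\text{and so}\qquad\#\{j:\omega_j\le x\}\le3\tau x .
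\end{align}

\emph{Step 2: the slow links.} Put $z_i=k_i/b_i$, and call link $i$ \emph{slow} if $z_i<S/2$. Order the slow values as $z_{(1)}\le\dots\le z_{(p)}$. For $0\le x<S$ the matrix $\bP(-x)$ is nonsingular, hence positive definite by continuity.

Take $x=2z_{(j)}$, and consider the $j$-dimensional space of displacements that stretch only the $j$ slowest links. On this space $x\bB\ge2\bK$, so $\bP(-x)>0$ gives $x^2\bM>\bK$. The minimax principle and~\eqref{eq:count} yield $j\le6\tau z_{(j)}\le3\tau S$. Consequently
\begin{align}\label{eq:slowprod}
\prod_{\rm slow}\Big(1+\frac{S}{4z_i}\Big)\le\frac{(4.5\,\tau S)^p}{p!}\le e^{4.5\,\tau S}.
\end{align}

\emph{Step 3: a large margin forces amplification.} The function
\[
E(s)=D(s)\prod_{\rm slow}(1+s/z_i)
\]
is holomorphic and has no zeros in $|s|<S/2$, and $E(0)=1$. For $|s|\le S/4$, a link that is not slow has $|f_i|\ge k_i/2$. For a slow link, $(1+s/z_i)/f_i=1/k_i$. Bounding the polynomial $D$ term by term, and using~\eqref{eq:slowprod} and~\eqref{eq:count} with $x=\sqrt2S/4$, we get $|E|\le e^{6\tau S}$ on $|s|\le S/4$.

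Write $\log E=\sum_{r\ge1}e_rs^r$. The coefficients are real, and Carath\'eodory's inequality gives $|e_r|\le12\tau S(4/S)^r$. Only even $r$ contribute to $\log|E(\ii\omega)|$. Thus
\[
|e_2|\le V,\qquad\log|E(\ii\omega)|\le V\omega^2\quad(|\omega|\le S/8).
\]
On the other hand, $e_2=Q^2-\frac12\sum_{\rm slow}z_i^{-2}$. So $\sum_{\rm slow}z_i^{-2}\ge Q^2$, and $\prod_{\rm slow}|1+\ii\omega/z_i|\ge Q|\omega|$. Put $\omega_0=V^{-1/2}$, which is at most $S/8$ because $\tau S\ge512$. We conclude that
\begin{align}\label{eq:amp}
|T(\ii\omega)|\ge Q|\omega|/e\qquad(|\omega|\le\omega_0).
\end{align}

\emph{Step 4: passivity limits amplification.} Let the reference have velocity perturbation $v$, and let a force $d$ act on agent $N$. Since $\bP$ is symmetric, the force in the first link and the velocity of the last agent are
\[
F_1=Z(s)v-T(s)d,\qquad v_N=T(s)v+Y(s)d,
\]
with rational functions $Z$ and $Y=s(\bP^{-1})_{NN}$. With $v_i=sy_i$ and $v_0=v$, summation by parts gives
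\[
\bar vF_1+\bar v_Nd=\sum_ism_i|v_i|^2+\sum_i(b_i+k_i/s)|v_i-v_{i-1}|^2 .
\]
The real part is nonnegative for $\re s>0$. Taking $v=\omega_0^{-1/4}$ and $d=\pm\ii\,\omega_0^{1/4}$, we see that both functions
\[
h_\pm=\omega_0^{-1/2}Z+\omega_0^{1/2}Y\pm2\ii T
\]
have nonnegative real part in the right half plane.

At the real point $s=\omega_0\le C$ we have $0<T\le1$ and $0<Y\le1/(m_N\omega_0)$. Moreover, $\omega_0Z(\omega_0)$ is the minimum of
\[
\sum_i\omega_0^2m_iy_i^2+\sum_i(k_i+\omega_0b_i)(y_i-y_{i-1})^2
\]
subject to $y_0=1$. The choice $y_i=e^{-\omega_0i}$ shows that $Z(\omega_0)\le C$. Hence $|h_\pm(\omega_0)|\le C\omega_0^{-1/2}$.

We finish with the classical argument behind Kolmogorov's inequality. The harmonic function $\re\sqrt{h_\pm}$ is at least $|h_\pm|^{1/2}/\sqrt2$, and it dominates the Poisson integral of its boundary values. Since $4|T|\le|h_+|+|h_-|$,
\[
\int_{\mathbb R}|T(\ii\omega)|^{1/2}\frac{\omega_0\,d\omega}{\omega^2+\omega_0^2}\le C\omega_0^{-1/4}.
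\]
By~\eqref{eq:amp}, the left side is at least $c(Q\omega_0)^{1/2}$. Therefore $Q\omega_0^{3/2}\le C$, which is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agent}]
Take a link-symmetric network with masses $\hat m_i$ and stiffnesses $f_i$. Let $\nabla$ be the difference matrix, $(\nabla y)_i=y_i-y_{i-1}$, and let $\mathbf f=\diag(f_i)$. Then
\[
\det(s^2\hat\bM+\nabla^T\mathbf f\nabla)=\det\hat\bM\,\det(s^2+\mathbf f\nabla\hat\bM^{-1}\nabla^T).
\]
Reverse the order of the indices in the last matrix, putting $l=N+1-i$, and multiply row $l$ by the prescribed mass $m_l$. The result is the matrix of~\eqref{eq:loop} with
\[
k_l^f+b_l^fs=m_lf_i/\hat m_i,\qquad k_l^b+b_l^bs=m_lf_i/\hat m_{i-1}\quad(l<N\text{ for the back gains}).
\]
The two networks have the same poles, and $r_1\cdots r_l=\hat m_N/\hat m_{N-l}$.

Every network in the corollary arises in this way, with $\hat m_N=1$, $|\log\hat m_i|\le\vartheta$ and bounded link gains. After rescaling by constants, Theorem~\ref{thm:main}(i) gives the upper bounds. For $\vartheta>0$ the lower bound follows from Theorem~\ref{thm:main}(ii) with a sufficiently small tolerance. For $\vartheta=0$ it follows from Theorem~\ref{thm:explicit} with $\hat m_i=1$.
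\end{proof}

\section{Summary}\label{sec:summary}
We determined the largest effect that heterogeneity can have on the stability margin of a link-symmetric 1D network. With gains bounded above and masses chosen within any fixed positive tolerance, the optimal margin is $N^{-1/3+o(1)}$, against $1/N^2$ for identical agents. The networks that attain this exponent are passive, and their sensitivity to disturbances is polynomial in $N$.

Two questions remain open. The first is the size of the factor $N^{o(1)}$. The second is the exponent for exactly equal masses, or equivalently for exactly equal front and back gains, which we have only placed between $1/3$ and $2/3$. Our construction does not cover that case, because it needs the total mass of each cell as a continuous parameter.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:lumped}]
We use the Bernstein--Szeg\H{o} formula~\cite[Theorem 2.6]{Szego} in the following form. Let $h$ be a real polynomial with $h(0)=1$ and no zeros in $|w|\le1$. For $w=e^{\ii\theta}$, consider the measure $\sin^2\theta\,|h(w)|^{-2}d\theta$ on $[0,\pi]$. Whenever $\deg h<2j+2$, its monic orthogonal polynomial of degree $j$ in the variable $\lambda$ is
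\begin{align}\label{eq:BS}
\pi_j=\frac{w^{j+1}h(1/w)-w^{-j-1}h(w)}{w-1/w},
\end{align}
and the squared norm of $\pi_j$ is $\pi/2$.

\emph{Construction.} The polynomial $\chi=(1+\psi)\chi_0$ is monic of degree $2n-1$. By Rouch\'e's theorem its zeros lie in $|w|<1$. Take $h(w)=w^{2n-1}\chi(1/w)$, and let $\nu_\psi$ be the above measure, normalized to mass one, in the variable $\xi=-\lambda\in[0,4]$. Let $P_j(\xi)$ be its orthonormal polynomials, with signs chosen so that $P_j(0)>0$. They satisfy
\[
\xi P_{j-1}=-a_jP_j+d_jP_{j-1}-a_{j-1}P_{j-2},\qquad a_0=0,\quad a_j>0,\quad d_j\le4 .
\]
Let $\mathcal J$ be the corresponding Jacobi matrix, with spectrum $[0,4]$, and let $\mathcal J_j$ be its leading $j\times j$ block. Then $\pi_j=\det(\lambda+\mathcal J_j)$. Define
\[
\mu_j=P_{j-1}(0)^2,\qquad\kappa_j=a_jP_{j-1}(0)P_j(0)\quad(1\le j\le n),\qquad x_\psi=2-\kappa_n/\mu_n .
\]
These depend continuously on $\psi$. The recurrence at $\xi=0$ gives $d_j\mu_j=\kappa_{j-1}+\kappa_j$, with $\kappa_0=0$. This proves the bound on $\kappa_j$. It also shows that $H_\psi$ is $\lambda+\mathcal J_n$ with $1/w$ subtracted from the last diagonal entry. By~\eqref{eq:BS},
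\[
\det H_\psi=\pi_n-\pi_{n-1}/w=w^nh(1/w)=w^{1-n}\chi(w),
\]
which is (a).

\emph{The masses for $\psi=0$.} Here $h=(1-w/2)^n$ and $|h|^2=4^{-n}(1+2\xi)^n$ on the circle. The unnormalized measure has mass of order $4^nn^{-3/2}$. For $j\ge n/2$, formula~\eqref{eq:BS} gives $\pi_j=2^{-n}(j+n+1)$ at $\lambda=0$. Hence $P_j(0)^2$ is of order $\sqrt n$ for $n/2\le j\le n$. Also $\kappa_n/\mu_n$, which is the value of $\pi_n/\pi_{n-1}$ at $\lambda=0$, equals $1+1/(2n)$.

For the other indices we integrate by parts, as in Freud's method. The density of $\nu_0$ is proportional to $\varpi=\sqrt{\xi(4-\xi)}\,(1+2\xi)^{-n}$. Write $\langle u\rangle=\int uP_j^2\,d\nu_0$. The integrals of $(P_j^2\varpi)'$ and $(\xi P_j^2\varpi)'$ vanish. With orthogonality, this gives
\[
\Big\langle\frac1\xi\Big\rangle=\Big\langle\frac1{4-\xi}\Big\rangle+\Big\langle\frac{4n}{1+2\xi}\Big\rangle,\qquad
\Big\langle\frac\xi{4-\xi}\Big\rangle+\Big\langle\frac{4n\xi}{1+2\xi}\Big\rangle=4j+3 .
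\]
The second identity implies $\langle1/(4-\xi)\rangle\le j+1$. The first then gives $4n/9\le\langle1/\xi\rangle\le5n+1$ for $0\le j\le n$. By orthogonality again,
\[
\frac{\langle1/\xi\rangle}{P_j(0)^2}=\min\Big\{\int\frac{q^2}{\xi}\,d\nu_0:\ \deg q\le j,\ q(0)=1\Big\},
\]
which is nonincreasing in $j$. So $c=cP_0(0)^2\le P_j(0)^2\le CP_n(0)^2\le C'\sqrt n$. This proves (b) for $\psi=0$.

\emph{General $\psi$.} Put $t=n^{-3}$, so that $d\nu_\psi/d\nu_0=1+O(t)$. Mark the objects for $\psi=0$ with a superscript $0$, and use the norm of $L^2(\nu_0)$. Monic orthogonal polynomials minimize the norm, so the norm of $\pi_j$ in either measure is $(1+O(t))\|\pi_j^0\|$. The difference $q=\pi_j-\pi_j^0$ has degree less than $j$. Therefore
\[
\|q\|^2=\int q\,\pi_j\,(d\nu_0-d\nu_\psi)\le Ct\,\|q\|\,\|\pi_j^0\| .
\]
Thus $\|P_j-P_j^0\|\le Ct$, and $a_j,d_j$ change by $O(t)$. Expanding in the $P_i^0$ gives $|P_j(0)-P_j^0(0)|\le Ctn^{3/4}$ for $j\le n$. Now (b) and (c) follow, and $\|H_\psi-H_0\|\le Cn^{-3}$.

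\emph{Bounds up to the unit circle.} Let $r=1+1/n$. If $\chi_0u$ is holomorphic on $|w|\le r$, then
\begin{align}\label{eq:inward}
\max_{1\le|w|\le r}|u|\le C\max_{|w|=r}|u| .
\end{align}
To see this, multiply $u$ by the Blaschke product of the disc $|w|<r$ that has the zeros of $\chi_0$, and apply the maximum principle. Each of its $2n-1$ factors has modulus at least $1-C/n$ on the annulus. For $\psi\in\mathcal V$, the Cauchy--Schwarz inequality applied to the Laurent series gives~\eqref{eq:nik} on $|w|\ge r$, and~\eqref{eq:inward} extends it to $|w|\ge1$.

By~\eqref{eq:BS}, $a_j=1$ and $d_{j+1}=2$ for $j\ge n$. For $|w|>1$, the decaying solution of this constant part of $\lambda+\mathcal J$ is $w^{-j}$. Eliminating it shows that $H_\psi^{-1}$ is the leading block of $(\lambda+\mathcal J)^{-1}$. Hence
\[
\|H_0^{-1}\|\le\frac1{\operatorname{dist}(-\lambda,[0,4])}\le\frac{|w|}{(|w|-1)^2}\le Cn^2\qquad(|w|\ge r).
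\]
By (a) and Cramer's rule, $\chi_0H_0^{-1}$ is a polynomial matrix. Applying~\eqref{eq:inward} to its bilinear forms extends the bound to $|w|\ge1$. Since $\|H_\psi-H_0\|\le Cn^{-3}$, (d) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Let $s$ be a pole with $|s|\ge2$. We may assume $-1<\re s<0$, so that $s$ is not real. Let $y$ be an eigenvector, and put
\[
e_i=y_{i-1}-y_i,\qquad \mathcal E=\sum_ik_i|e_i|^2,\qquad\mathcal D=|s|^2\sum_ib_i|e_i|^2 .
\]
The real quadratic $y^*\bP(\cdot)y$ has the roots $s$ and $\bar s$. Therefore $\mathcal E=|s|^2\sum m_i|y_i|^2$ and $\mathcal D=2|\re s|\,\mathcal E$. It suffices to show $\mathcal E\le C\eps^{-2}\mathcal D$.

Let $h$ be the largest power of two not exceeding $\max\{1,\beta/(|s|\log N)\}$. Call the $r$-th link of a bar \emph{stiff} if $2^{v(r)}<h$, and call every other link of the network \emph{soft}. Since $\beta/h\le2|s|\log N$ and $\log N\le1/\eps$, every soft link has $k/b\le C|s|/\eps$. Hence
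\begin{align}\label{eq:soft}
\sum_{\rm soft}k_i|e_i|^2\le C\eps^{-1}\mathcal D,\qquad\sum_{\rm soft}|F_i|^2\le C\eps^{-2}\beta\,\mathcal D .
\end{align}
If $h=1$, there are no stiff links and we are done.

Otherwise $h\le\beta/(|s|\log N)$. The stiff links form runs of fewer than $h$ consecutive links, and each run has $\sum1/k_i\le Ch\log N/\beta^2$. Each run has its own soft link $d$ immediately ahead of it. For a link $i$ in the run, the equations of motion give
\[
|F_i|^2\le2|F_d|^2+Ch|s|^4\sum m_l|y_l|^2,
\]
where the sum is over the agents between link $d$ and the last link of the run. These sets of agents are disjoint for different runs. By~\eqref{eq:barest}, $|f_i(s)|\ge k_i/2$, so $k_i|e_i|^2\le4|F_i|^2/k_i$. Summing over the runs and using~\eqref{eq:soft},
\[
\sum_{\rm stiff}k_i|e_i|^2\le\frac{Ch\log N}{\beta^2}\big(\eps^{-2}\beta\,\mathcal D+h|s|^2\mathcal E\big)\le C\eps^{-2}\mathcal D+\frac{C\,\mathcal E}{\log N}.
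\]
For large $N$ the last term is at most $\mathcal E/2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
A cell will consist of two mirror-image halves. We describe one half in normalized units, with frequency variable $\sigma=\eps s$. Put $R=L+1$.

\emph{Step 1: a ladder of rigid masses.} Going outwards from the center, take a link of stiffness $\hat k_0+\hat b_0\sigma$. Then, for $r=1,\dots,R$, take a mass $\hat m_r$ followed by a link of stiffness $\hat k_r+\sigma$. Let $A(\sigma)$ be the ratio of force to displacement at the outer end when the center is clamped. Let $\sigma^2\Gamma(\sigma)$ be the same ratio when link $0$ is removed. By~\eqref{eq:rules}, $\Gamma(0)$ is the total mass and $\Gamma'(0)=0$. These two facts hold for any chain with positive gains.

Consider the base point $\hat k_0=0$, $\hat b_0=\hat k_r=\hat m_r=1$, and put $\zeta=1+\sigma$. With the center clamped, the displacements are $y_r=\zeta^{r-1}$, and $A=\sigma$. With link $0$ removed they are $y_r=\zeta^{r-1}+\zeta^{-r}$; call the resulting function $\Gamma_0$. In both cases $y_{R+1}$ is the displacement of the outer end. For parameters near the base point, $A$ and $\Gamma$ are holomorphic on a fixed disc $|\sigma|\le r_0<1$.

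We claim that the map from the parameters to $(A,\Gamma)$ modulo $\sigma^{L+2}$ has a surjective derivative at the base point, onto the space of pairs with $\Gamma'(0)=0$. The stiffness at the outer end, multiplied by $y_{R+1}^2$, is the stationary value of the bilinear energy of the ladder. Its first variation is therefore obtained by varying only the coefficients in that energy. Denoting variations by dots, we get
\[
\zeta^{2R}\dot A=\dot{\hat k}_0+\sigma\dot{\hat b}_0+\sigma^2\sum_{r=1}^R(\dot{\hat k}_r+\dot{\hat m}_r)\zeta^{2r-2}.
\]
Any $R$ consecutive powers of $\zeta^2$ span the Taylor polynomials modulo $\sigma^R$, so $\dot A$ can be chosen freely. Next take $\dot{\hat k}_0=\dot{\hat b}_0=0$ and $\dot{\hat k}_r=-\dot{\hat m}_r$. Then $\dot A=0$, and
\begin{align*}
(\zeta^R+\zeta^{-R-1})^2\,\dot\Gamma
&=\sum_r\dot{\hat m}_r\big[(\zeta^{r-1}+\zeta^{-r})^2-(\zeta^{r-1}-\zeta^{-r-1})^2\big]\\
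&=(1+\zeta)\zeta^{-2}\big(2u(0)+\sigma u(\sigma)\big),\qquad u=\sum_r\dot{\hat m}_r\zeta^{-2r}.
\end{align*}
Here $u$ is arbitrary modulo $\sigma^{L+1}$, and it is determined by $2u(0)+\sigma u$ modulo $\sigma^{L+2}$. So these $\dot\Gamma$ span a space of dimension $L+1$, which is the whole space $\dot\Gamma'(0)=0$. This proves the claim.

\emph{Step 2: the frequency variable.} Since $\Gamma_0(0)=R$, the function
\[
U(s)=\frac{(1+s)R}{\Gamma_0(\eps s)}-R\eps s^2
\]
equals $1+s+O(\eps)$ on $|s|\le9$. It has exactly one zero there, a real number $s_*=-1+O(\eps)$, and $U=(s-s_*)(1+O(\eps))$.

The function $s^2/(1+s)$ has a nondegenerate critical point at $-2$, with value $-4$. So $s^2/U$ has a real critical point $-2+O(\eps)$, with value $-4\gamma$, where $\gamma=1+O(\eps)$. At that point $s^2+4\gamma U$ has a double zero, and by Rouch\'e's theorem it has no other zero in the disc. Hence $s^2+4\gamma U=\rho(s)^2$ with $\rho=s+2+O(\eps)$. Define
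\[
w(s)=\frac{\rho+s}{\rho-s}=1+s+O(\eps).\qquad\text{Then}\qquad w(0)=1,\qquad\lambda(w(s))=\frac{s^2}{\gamma U(s)} .
\]
None of these objects depends on $\ell$.

\emph{Step 3: replacing the rigid masses by bars.} To pass to physical units, multiply the normalized masses by $\ell/(2R)$ and the normalized stiffnesses by $\ell/(2R\eps^2)$. Divide $\ell/2-1$ agents into $R$ bars whose sizes differ by at most one, and spread the $r$-th mass evenly over the $r$-th bar. Put one more agent, of physical mass $1$, at the outer end.

In normalized units this agent has mass $2R/\ell=o(1)$. By~\eqref{eq:barest}, for $|\sigma|\le1$ the links inside the bars have normalized $\sum1/|f|\le C\ell^2\log N/(\eps\beta)^2=o(1)$. So, by~\eqref{eq:rules}, the functions $A$ and $\Gamma$ of the new half-cell converge to those of the rigid ladder as $N\to\infty$. The convergence is uniform in $|\sigma|\le r_0$, in $\ell$, and in the parameters near the base point.

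Let $\Pi(\sigma)=\sigma^L(\sigma+\eps)(\sigma-\eps s_*)$. Map the parameters to the remainders of $A-\sigma-\eps$ and $\Gamma-\Gamma_0$ on division by $\Pi$. The second remainder has no linear term. By Hermite's contour formula on $|\sigma|=r_0$, this map converges uniformly to the map $(A-\sigma,\Gamma-\Gamma_0)$ modulo $\sigma^{L+2}$ of the rigid ladder. The limit vanishes at the base point. By Step 1 it is a local diffeomorphism on a suitable affine subspace through that point. Brouwer's theorem therefore gives parameters within $o(1)$ of the base point for which both remainders vanish. For these parameters, the maximum principle gives
\begin{align}\label{eq:match}
A=\sigma+\eps+O(1)\,\Pi,\qquad\Gamma=\Gamma_0+O(1)\,\Pi\qquad(|\sigma|\le r_0).
\end{align}

Form the cell by joining two mirror-image halves, replacing their two links $0$ by one link of half the stiffness. Since $\Gamma(0)=R$, (a) holds. Static compliances add, so $1/\eps=1/A(0)=1/\hat k_0+O(1)$, and $\hat k_0=\eps(1+O(\eps))$. In physical units the central joint has $k/b=1+o(1)$, and the other joints have $k/b=(1+o(1))/\eps$. All of them have $0<b\le C\ell/\eps\le\beta$. This is (b).

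\emph{Step 4: the transfer matrix.} Let $(y^-,F^-)$ and $(y^+,F^+)$ be the values at the rear and front ends of the cell. Splitting a motion into its antisymmetric and symmetric parts gives
\[
F^++F^-=Z_a(y^+-y^-),\quad F^+-F^-=Z_s(y^++y^-),\qquad Z_a=\frac{\ell A(\eps s)}{2R\eps^2},\quad Z_s=\frac{\ell s^2\Gamma(\eps s)}{2R}.
\]
Put $y=y^-+F^-/Z_a=y^+-F^+/Z_a$. Then $(1/Z_s-1/Z_a)(F^+-F^-)=2y$. In the variables $(y,\varphi)$ this is a series--shunt--series product. Its series and shunt coefficients are
\[
\frac{2R\gamma\eps}{\ell}\cdot\frac{\sigma+\eps}{A}\qquad\text{and}\qquad\frac{\ell s^2}{\gamma\tilde U},\qquad\text{where}\quad
\tilde U=\frac{(1+s)R}{\Gamma}-R\eps s^2\,\frac{\sigma+\eps}{A}.
\]
By~\eqref{eq:match}, on $|s|\le8$ both $(\sigma+\eps)/A-1$ and $1/\Gamma-1/\Gamma_0$ have the form $(s-s_*)\,O(\eps^L)$. Hence $\tilde U=U\,(1+O(\eps^L))$. This gives (c) with $\alpha=2R\gamma\eps$.
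\end{proof}

\end{document}
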